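# A linear lower bound for alternating trees in block designs with block size at least four

Claude

*Autonomous unpublished manuscript*

**1.** Take $n$ points and let $S$ be the set of their pairs. A *block* is a set of $k$ points, identified when convenient with its $\kappa=\binom k2$ pairs. A family of distinct blocks is a *cover* if every pair lies in at least one of them, a *packing* if every pair lies in at most one, and a *design* if it is both. A design, also called a Steiner system $S(2,k,n)$, has $b=\binom n2/\kappa$ blocks. Call $n$ *admissible* if $b$ and $(n-1)/(k-1)$ are integers. Throughout, $k\ge4$ is fixed and $n$ is admissible and sufficiently large. Designs then exist [18], and they are the minimum covers and the maximum packings.

Edmonds [6] proved, for an arbitrary family of sets, that a nonminimum cover or a nonmaximum packing can be improved by exchanging the sets of an alternating tree. He named block designs as an application. His theorems do not bound the size of the tree. Since every $k$-set is available as a block, one might hope that for this application small trees suffice.

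Theorem 1 shows that they do not. For some $c=c(k)>0$ there is a cover with $b+1$ blocks for which every improving tree has more than $cn$ vertices. Nor can the tree be replaced by a succession of small exchanges, unless the cover grows to $b+cn/\log n$ blocks on the way. Theorem 2 is the corresponding result for a packing with $b-2$ blocks. Theorem 3 concerns the designs themselves. The blocks of one design which are missing from another form a *trade*, and in almost every design the smallest trade has size of order $n$. Theorem 4 treats $\alpha$-covers, for fixed $\alpha$ and $k\ge5$.

The bound on trades is best possible up to the constant, since every design has a trade of fewer than $2n/(k-1)$ blocks. We do not know whether some covers or packings need trees of order larger than $n$.

The closest earlier result is that of Delcourt and Postle [3] on designs of high girth. It implies that for each fixed $t$ there are designs with no trade of at most $t$ blocks, but it states no rate at which $t$ may grow with $n$. Sviridenko and Ward [17] give packing problems on which large exchanges fail, using families of sets built for that purpose. We claim nothing for $k=3$, where the picture seems different. Small exchanges are the basis of Stinson's hill-climbing method for triple systems [16] and of the Jacobson–Matthews walk on Latin squares [9]. Moreover every Latin square of order $n$ has a trade of size $O(\sqrt n)$ [1], while Drápal and Kepka [5] give a logarithmic lower bound for cyclic squares of prime order.

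The proof compares two estimates. Lemma 1 says that few small families of blocks can be exchanged for other blocks. Lemma 4 says that a given small family is unlikely to lie in a random design. Delcourt, Kelly and Postle [2] obtain a bound of the second kind for a specially built distribution, with $n^{-(k-6)/2}$ per block. We need $O(n^{2-k})$ per block, and so include a proof. It uses the entropy method of Linial and Luria [15] and Kwan's device of ordering a random design at random [14]. The idea that nearly maximal entropy forces neighbouring counts to agree comes from Johansson, Kahn and Vu [10], and has a counterpart for random walks on groups [11].

**2.** For a family $M$ of blocks, let $M(e)$ be the number of its members containing the pair $e$. We say that $M$ *omits* the blocks of $C-M$. A *$t$-chain* is a finite sequence of families, each of which omits at most $t$ blocks of its predecessor. Of Edmonds's tree for a cover $C$ we need only two facts: the exchange along it gives a smaller cover, and every block of $C$ which that cover omits is a vertex of the tree.

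**THEOREM 1.** *For each $k\ge4$ there is a $c>0$ such that, for all large admissible $n$, some cover $C$ with $b+1$ blocks has the following properties.*

(1) *Every smaller cover omits more than $cn$ blocks of $C$. Hence every improving tree for $C$ has more than $cn$ vertices.*

(2) *Every $cn$-chain of covers from $C$ to a smaller cover contains a cover with at least $b+cn/\log n$ blocks.*

A *graph* is a set of pairs. It is *divisible* if $\kappa$ divides its size and $k-1$ divides each of its degrees. A *decomposition* of a graph $G$ is a partition of it into blocks, and $N(G)$ is the number of decompositions. For a packing $P$ in $G$, we write $G-P$ for the graph left uncovered by $P$.

Besides the inequalities of Azuma and Pinsker, we use four known results.

**(I)** (Keevash [13, §6].) $N(S)=\big((1+o(1))\,e^{1-\kappa}\binom{n-2}{k-2}\big)^b$. Equivalently,
$$\log\big(b!\,N(S)\big)=b\Big(\log\binom nk-\kappa\Big)+o(n^2).$$

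**(II)** (Keevash [12, Theorem 1.4].) There are positive constants $a_0,c_0,h$ for which the following holds when $v$ is large. Let a divisible graph on $v$ points have density $d>v^{-a_0}$, and let $\theta<c_0d^{h^2}$. If every set of $i\le h$ points has $(1\pm i\theta)d^iv$ common neighbours, then the graph has a decomposition.

**(III)** (Glock, Kühn, Lo and Osthus [7]; see [4, Theorem 1.4].) Every divisible graph $J$ has an *absorber*. This is a graph $A$, no pair of which joins two points of $J$, such that $A$ and $A\cup J$ both have decompositions.

**(IV)** (Hajnal and Szemerédi [8].) If $r$ divides $v$, then the points of a graph on $v$ points with minimum degree at least $(1-1/r)v$ can be partitioned into cliques of size $r$.

Logarithms are natural. The constants in $O$, $\Omega$ and $\Theta$ depend only on $k$ and on other objects declared to be fixed. Asymptotic statements refer to arbitrary sequences of objects with $n\to\infty$. They may thus be applied to the worst case for each $n$, and so hold uniformly.

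**3.** Let $W$ be a set of points and let $s\ge0$. Call a family $R$ of blocks *$(W,s)$-exchangeable* if there is a family $R'$, disjoint from $R$, such that
$$\sum_e|R(e)-R'(e)|\le s,\qquad R(e)=R'(e)\ \text{ unless } e\subseteq W.$$
When $k=4$ we require also that $R$ be a packing.

**LEMMA 1.** *There is a constant $a_1$ such that, for $1\le j\le n/k$, the number of $(W,s)$-exchangeable families of $j$ blocks is at most*
$$2^{|W|}\,j^{a_1s}\,\big[a_1n^{k-2}(j/n)^{1/11}\big]^j .$$

**PROOF.** Let $d_x$ and $d'_x$ be the numbers of blocks of $R$ and $R'$ through the point $x$. We first count the possible sequences $(d_x)$, and then the families with a given sequence.

If $x\notin W$, then $R$ and $R'$ agree on all pairs through $x$, so $d_x=d'_x$. This number is not $1$, for otherwise the two families would share their block through $x$. Let $v$ be the number of points outside $W$ with $d_x>0$. We claim that
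$$v\le (k-2-\tfrac1{11})j. \tag{3.1}$$
For $k\ge5$ this follows from $v\le kj/2$.

For $k=4$, call $x$ *light* if $x\notin W$ and $d_x=2$. Suppose that all four points of a block $B'\in R'$ are light. Then $R$ covers the pairs of $B'$, and the three pairs at one point lie in at most two blocks of $R$. So some $B\in R$ contains three points of $B'$. The fourth point is not in $B$, and since $R$ is a packing it is joined to those three by three different blocks. It is therefore not light, a contradiction.

It follows that each light point shares a block of $R'$, and hence a block of $R$, with a point which is not light. Let $\ell$ be the number of light points, and $f$ the number of incidences between blocks of $R$ and other points. Then $\ell\le3f$, so $4j=2\ell+f\le7f$. Consequently
$$v\le \ell+f/3=2j-f/6\le(2-\tfrac2{21})j,$$
which proves (3.1).

There are at most $(en/t)^t$ sets of at most $t$ points when $0<t\le n$. There are at most $2^{kj}$ ways to assign positive degrees with sum $kj$ to a given set. By (3.1), the number of sequences $(d_x)$ is thus at most
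$$2^{|W|}e^{O(j)}(n/j)^{(k-2-1/11)j}.$$
Fix one of them and put $\Lambda=\sum d_x\log d_x$. It remains to show that it belongs to at most $e^{O(j)}j^{(k-2)j+O(s)}$ exchangeable families.

Fill a table of $j$ rows and $k$ columns with random points, row by row and from left to right. For each entry toss a fair coin. On heads, write $y$ with probability $d_y/(kj)$. On tails, start from the preceding entry of the row, take two steps of simple random walk in the graph of pairs occurring in completed rows, and write the point reached. Stop if this is impossible. Let $\pi(\tau)$ be the probability of producing the table $\tau$.

Given an exchangeable $R$ with our degrees, let $\tau$ be the table formed by ordering its blocks, and the points within each block, uniformly at random. We shall show that
$$-\mathbb E\log\pi(\tau)\le(k-1)j\log j+O(j+s\log j). \tag{3.2}$$
This suffices. By convexity, the tables of $R$ have total $\pi$-probability at least $j!\exp(\mathbb E\log\pi(\tau))$, and different families have different tables.

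Using heads alone gives
$$-\log\pi(\tau)\le kj\log(2kj)-\Lambda. \tag{3.3}$$
To improve this, call $(B,e)$ a *side* if $e\subset B\in R$. For each pair $e$, match $\min(R(e),R'(e))$ of the sides $(B,e)$ with distinct blocks of $R'$ through $e$. Call a side *closed* if it is matched with a block $B'$ all of whose pairs are covered by $R$. At most $s$ sides are unmatched, and at most $s$ blocks of $R'$ contain a pair not covered by $R$. Hence all but $O(s)$ of the $\kappa j$ sides are closed.

For each closed side $(B,xy)$ fix an *apex* $z\in B'-B$, and blocks $B_1,B_2\in R$ containing $xz$ and $yz$. Neither of these blocks is $B$. Suppose that in $\tau$ the row $B$ comes after $B_1$ and $B_2$, and that $y$ immediately follows $x$ in it. Then tails produces $y$ with probability at least $1/(k^2d_xd_z)$. The contribution of this entry to (3.3) may therefore be reduced by $\max(0,\gamma)$, where
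$$\gamma=\log j-\log d_x-\log d_y-\log d_z-\log k .$$
The same holds with $x$ and $y$ interchanged.

Make these reductions only in columns $2$, $3$ and $4$. A given side occupies one of the column pairs $(1,2),(2,3),(3,4)$ with probability $3/\kappa$. Independently, $B$ comes after $B_1$ and $B_2$ with probability at least $1/3$. So the expected reduction is at least $\kappa^{-1}\sum\gamma$, the sum being over closed sides.

A point $x$ is an end of $(k-1)d_x$ sides and the apex of at most $\binom{k-1}2d'_x$. Also $\sum|d'_x-d_x|\le s$, and $1\le d_z\le j$ for every apex $z$. Since $(k-1)+\binom{k-1}2=\kappa$, we obtain
$$\kappa^{-1}\sum\gamma\ \ge\ j\log j-\Lambda-O(j+s\log j).$$
Subtracting this from (3.3) cancels $\Lambda$ and gives (3.2). ∎

**4.** Call a graph $G\subseteq S$ *rich* if it is divisible, lacks $O(n)$ pairs of $S$, and satisfies $\log N(G)\ge\log N(S)-o(n^2)$.

**LEMMA 2.** *A divisible graph $G$ which lacks at most $n/(2k)$ pairs is rich.*

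**PROOF.** Let $U$ be the set of points lying in more than $\sqrt n$ missing pairs, so that $|U|\le\sqrt n$. Take the points $x\in U$ in turn. Partition the current neighbourhood of $x$ into cliques of size $k-1$, and delete the blocks which these form with $x$. This is possible by (IV): the graph stays divisible, and every point not yet treated lacks at most $n/(2k)+k\sqrt n$ pairs.

There remains a divisible graph $G_1$ in which the points of $U$ are isolated. It lacks $O(\sqrt n)$ pairs at each other point, and $O(n^{3/2})$ pairs in all.

Let $D$ be a uniformly random design. For $x\notin U$, let $t_x$ count the blocks of $D$ through $x$ which contain a pair of $S-G_1$ avoiding $x$. By symmetry, three given disjoint pairs avoiding $x$ each lie in a block through $x$ with probability $O(n^{-3})$. Hence $\mathbb E\binom{t_x}3=O(n^{3/2})$, and $\Pr(t_x>n^{0.9})=o(1/n)$. So for almost all $D$, every point outside $U$ lies in only $O(n^{0.9})$ blocks not contained in $G_1$.

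Fix such a $D$. Discard its blocks not contained in $G_1$, and discard each other block independently with probability $\eta=(\log n)^{-2}$. The part $G_2$ of $G_1$ left uncovered is divisible.

Consider a set of $i$ points outside $U$, where $1\le i\le h$. All but $O(n^{0.9})$ points are joined to it by $i$ distinct blocks of $D$ contained in $G_1$. Its number of common neighbours in $G_2$ therefore has mean $\eta^in+O(n^{0.9})$. This number depends on $O(n)$ independent choices, each affecting it by at most $k$. By Azuma's inequality there is an outcome in which all these numbers are $\eta^in+O(n^{0.9})$. Then (II), applied on the points outside $U$ with $\theta=n^{-1/20}$, gives a decomposition of $G_2$.

We have found a decomposition of $G$ which differs from $D$ in $O(\eta n^2)$ blocks. Any one decomposition arises in this way from at most $\exp O(\eta n^2\log n)=\exp o(n^2)$ designs. ∎

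**5.** The next lemma says that deleting a small divisible graph in a random position costs no more than one would expect from deleting the same number of pairs in blocks. Call a random injection $\varphi$ from the points of a fixed graph into our $n$ points *scattered* if, for every clique $I$ of the graph, $\varphi|_I$ equals any given map with probability $O(n^{-|I|})$. Single points count as cliques.

**LEMMA 3.** *Let $J$ be a fixed divisible graph with $m\kappa>0$ pairs, let $\varphi$ be scattered for $J$, and let $G$ be rich. With probability $1-o(1)$ we have $\varphi(J)\subseteq G$ and*
$$N(G-\varphi(J))=\Omega(n^{-(k-2)m})\,N(G).$$

**PROOF.** For a graph $H$ with $i\kappa$ pairs, let $Z(H)=i!\,N(H)$ be the number of its ordered decompositions. Put $g=|G|/\kappa=b-O(n)$. By (I) and richness,
$$\log Z(G)\ge g\Big(\log\binom nk-\kappa\Big)-o(n^2). \tag{5.1}$$

Let $(B_1,\dots,B_g)$ be a uniformly random ordered decomposition of $G$, and let $H_i$ be the graph covered by its first $i$ blocks. A *couple of level $i$* is $(H,B)$, where $H\subseteq G$ has $i\kappa$ pairs and $B$ is a block contained in $H$. Put
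$$\nu(H)=\Pr(H_i=H)=\frac{Z(H)Z(G-H)}{Z(G)},$$
$$\mu(H,B)=\Pr(H_i=H,\ B_i=B)=\frac{Z(H-B)Z(G-H)}{Z(G)}.$$

We first show that for most $i$, the block $B_i$ is nearly uniform among the blocks contained in $H_i$. At most $k^3n^{k-1}$ blocks share three points with a member of a given decomposition. Any other block contained in $G$ has its pairs in $\kappa$ different members. Thus the expected number of blocks contained in $H_i$ is at most
$$q_i=\binom nk(i/g)^\kappa+k^3n^{k-1}.$$
Since $\int_0^1\log p\,dp=-1$, we have
$$\sum_{i=1}^g\log q_i\le g\Big(\log\binom nk-\kappa\Big)+o(n^2). \tag{5.2}$$

Write $\operatorname{Ent}$ for entropy. Revealing the blocks from last to first gives $\log Z(G)=\sum_i\operatorname{Ent}(B_i\mid H_i)$. Indeed, the later blocks determine $H_i$, and the conditional law of $B_i$ depends on them only through $H_i$. Put
$$\delta_i=\log q_i-\operatorname{Ent}(B_i\mid H_i).$$
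This is the relative entropy of $\mu$ with respect to the measure $\nu(H)/q_i$ on the couples of level $i$. That measure has mass at most $1$, so $\delta_i\ge0$. By (5.1) and (5.2), $\sum\delta_i=o(g)$.

Pinsker's inequality, with any missing mass placed on an extra element, gives the first of the bounds
$$\sum\Big|\mu(H,B)-\frac{\nu(H)}{q_i}\Big|\le\sqrt{2\delta_i},\qquad
\sum\Big|\mu(H,B)-\frac{\nu(H-B)}{q_{g+1-i}}\Big|\le\sqrt{2\delta_{g+1-i}}. \tag{5.3}$$
Both sums are over the couples of level $i$. The second bound is the first at level $g+1-i$, under the substitution $H\mapsto(G-H)\cup B$.

Fix an absorber $A$ for $J$, a decomposition of $A\cup J$ into $t$ blocks, and one of $A$ into $t-m$ blocks. By averaging, there is an $i_0\in[g/3,2g/3]$ such that $\delta_i$ and $\delta_{g+1-i}$ are $o(1)$ for $i_0-t<i\le i_0$. From now on consider only couples of these levels. For them $q_i$ and $q_{g+1-i}$ are $\Theta(n^k)$.

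For a couple write $\mu=\mu(H,B)$, $u=\nu(H)/q_i$ and $w=\nu(H-B)/q_{g+1-i}$. Call it *good* if $\mu>0$ and $u,w\in[\mu/2,2\mu]$, and *bad* otherwise. A good couple satisfies
$$\nu(H-B)=\Theta(\nu(H)),\qquad Z(H-B)=\Theta(n^{-k})Z(H). \tag{5.4}$$
A bad couple satisfies $u+w\le5(|\mu-u|+|\mu-w|)$. Let $\beta(B)$ be the sum of $\nu(H)+\nu(H-B)$ over the bad couples $(H,B)$. Then (5.3) gives $\sum_B\beta(B)=o(n^k)$.

Extend $\varphi$ injectively to the points of $A$, uniformly at random. Each clique of $A\cup J$ meets the points of $J$ in a clique of $J$, or not at all, so the extension is scattered for $A\cup J$. Since $G$ lacks $O(n)$ pairs, $\varphi(A\cup J)\subseteq G$ with probability $1-O(1/n)$. By Markov's inequality, with probability $1-o(1)$ the images of all the $2t-m$ fixed blocks have $\beta=o(1)$. Fix such an outcome, and identify $A$ and $J$ with their images.

The pairs of $A\cup J$ lie in at most $t\kappa$ members of any decomposition of $G$. Hence the graphs $H\supseteq A\cup J$ with $i_0\kappa$ pairs have total $\nu$-mass at least $4^{-t\kappa}$. From such an $H$ remove the $t$ blocks of $A\cup J$ one at a time, and then insert the $t-m$ blocks of $A$ one at a time. The result is $H-J$.

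Each step involves a couple, consisting of the larger of its two graphs and its block. At a given step, different starting graphs give different couples. If all earlier couples were good, then by (5.4) the current graph has mass $\Theta(\nu(H))$. So the starting graphs whose first bad couple occurs at the step with block $B$ have total mass $O(\beta(B))=o(1)$.

There remains a set $\mathcal H$ of starting graphs, of mass $\Omega(1)$, for which every couple is good. For these, (5.4) gives $Z(H-J)=\Theta(n^{-km})Z(H)$. Therefore
$$Z(G-J)\ge\sum_{H\in\mathcal H}Z(H-J)Z(G-H)=\Omega(n^{-km})Z(G).$$
The lemma follows, since $g!/(g-m)!=\Theta(n^{2m})$. ∎

**6.** We now pass from a graph in random position to a block in a prescribed position.

**LEMMA 4.** *There is a constant $a_2$ such that the following holds. Let $L$ be a fixed divisible graph, possibly empty, and let $D$ be a uniformly random decomposition of $S-L$. For every family $R$ of $j\le n/(2k^3)$ blocks,*
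$$\Pr(R\subseteq D)\le(a_2n^{2-k})^j.$$

**PROOF.** Decompositions of $S-L$ exist by Lemma 2. We may assume that $R$ is a packing in $S-L$, and then the probability is $N(S-L-R)/N(S-L)$. Restore the blocks of $R$ one at a time. It is enough to prove that
$$N(G\cup B)=\Omega(n^{k-2})N(G) \tag{6.1}$$
whenever $G$ is divisible and lacks at most $n/(2k)$ pairs, among them all the pairs of the block $B$.

Classify the decompositions of $G$ by the family $P$ of their blocks which share a point with $B$. Each block of $P$ shares exactly one point with $B$. There are $\exp O(n\log n)$ possible families $P$, and $N(G)=\sum_PN(G-P)$. So the terms with $N(G-P)\ge\exp(-n^{3/2})N(G)$ make up at least half of the sum. For these terms $G-P$ is rich, by Lemma 2.

Fix such a $P$ and put $r=k-2$. Construct *new* blocks in three stages, all random choices being independent.

(i) For each pair $xy$ of $B$ and each $i\le r$, choose a point $z(xy,i)$ uniformly from the common neighbours of the points of $B$ in $G$. There are at least $n/2$ of these. Form a new block from $x$, $y$ and the $r$ points $z(xy,i)$.

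(ii) For distinct $x,y\in B$ and $i\le r$, call the block of $P$ through $x$ and $z(xy,i)$ *old*. Let $Y(x,y,i)$ list its other $r$ points in increasing order. For each $x\in B$ and $i,l\le r$, form a new block from $x$ and the $l$th points of the $k-1$ lists $Y(x,y,i)$, $y\ne x$.

(iii) For each pair $e$ which lies in an old block and avoids the points of $B$, choose $r$ *fresh* points uniformly from all $n$. Form a new block from these and $e$.

Each point of $Y(x,y,i)$ is a function of $z(xy,i)$, and takes any given value with probability $O(1/n)$. The lists $Y(x,y,i)$ and $Y(y,x,i)$ are disjoint, as they come from different blocks of $P$ through $z(xy,i)$. Hence with probability $1-O(1/n)$ all the chosen and listed points are distinct and lie outside $B$. Condition on this event.

There are then $k(k-1)r$ old blocks. The three stages make $\kappa$, $kr^2$ and $p$ new blocks, where $p=k(k-1)r\binom{k-1}2$. The new blocks form a packing which covers the pairs of $B$ and of the old blocks. The other pairs which it covers form a copy $\varphi(J)$ of a divisible graph $J$ depending only on $k$. This graph has $m\kappa$ pairs, where
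$$m=\kappa+kr^2+p-k(k-1)r-1=\kappa+p-kr-1 .$$

The graph $\varphi(J)$ has two parts. One consists of the blocks of (i) and (ii) with the points of $B$ removed, and these are cliques on disjoint sets of points. The other consists of the blocks of (iii), each with its pair $e$ removed. A clique of $\varphi(J)$ therefore either lies in a single clique of the first part, or consists of fresh points and at most one other point. In both cases its points are determined by different random choices. So $\varphi$ is scattered.

Apply Lemma 3 to $G-P$. For $\Omega(n^{r(\kappa+p)})$ outcomes of the construction, $\varphi(J)\subseteq G-P$ and the graph $G-P-\varphi(J)$ has $\Omega(n^{-rm})N(G-P)$ decompositions. Any of these, together with the new blocks and the blocks of $P$ which are not old, is a decomposition of $G\cup B$. Summing over $P$, we have produced decompositions of $G\cup B$ in
$$\Omega(n^{r(\kappa+p-m)})N(G)=\Omega(n^{kr^2+r})N(G)$$
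ways.

Each decomposition is produced $O(n^{kr^2})$ times. Its blocks of stage (i) are those through the pairs of $B$. Each of its $kr^2$ blocks of stage (ii) passes through a known point, and so can be chosen in at most $n$ ways. These blocks determine the points $z$ and the lists $Y$ up to boundedly many orderings. Those determine the old blocks, and hence $P$ and the blocks of stage (iii). Finally the fresh points are determined up to order. This proves (6.1). ∎

**7.** Lemmas 1 and 4 combine as follows. Fix a positive integer $\alpha$, with $\alpha=1$ if $k=4$. Only the last section uses $\alpha>1$. The *error* of a family $M$ is $\sum_e|M(e)-\alpha|$.

**LEMMA 5.** *Let $L$ be a fixed divisible graph, possibly empty. Let $D$ be the union of a decomposition of $S-L$ and $\alpha-1$ designs, all chosen uniformly and independently. There are $c_1,c_2>0$ such that, with probability $1-o(1)$, these $\alpha$ families are disjoint and the following hold.*

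(1) *Every family of error $0$ either contains $D$ or omits more than $2c_1n$ blocks of $D$.*

(2) *If a $c_1n$-chain begins with a family containing $D$ and ends with one omitting more than $2c_1n$ blocks of $D$, then some member of it has error at least $c_2n/\log n$.*

**PROOF.** A given block lies in a random design with probability $1/\binom{n-2}{k-2}$. So the expected number of repeated blocks is $O(n^{4-k})$. This proves disjointness, since $k\ge5$ when $\alpha>1$. Given disjointness, $D$ covers the pairs of $L$ exactly $\alpha-1$ times and all other pairs $\alpha$ times.

By Lemma 4, a given family of $j\le n/(2k^3)$ blocks lies in $D$ with probability at most $(\alpha a_2n^{2-k})^j$. By Lemma 1, the expected number of $(W,s)$-exchangeable subfamilies of $D$ with $j$ blocks is then at most
$$2^{|W|}j^{a_1s}\big[\alpha a_1a_2(j/n)^{1/11}\big]^j. \tag{7.1}$$
Choose $c_1\le1/(4k^3)$ so small that the bracket is at most $1/2$ for $j\le2c_1n$.

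For any family $M$, put $R=D-M$ and $R'=M-D$. Then $R(e)-R'(e)=D(e)-M(e)$. When $k=4$, the family $R$ is a packing because $\alpha=1$.

If $M$ has error $0$, then $R$ is $(W,|L|)$-exchangeable, where $W$ is the set of points of $L$. For this $W$ and $s=|L|$, the expression (7.1) tends to $0$ for each fixed $j$, and it is $O(j^{a_1|L|}2^{-j})$ for all $1\le j\le2c_1n$. Its sum over this range is therefore $o(1)$. This proves (1).

In a chain as in (2), let $M$ be the first member which omits at least $c_1n$ blocks of $D$. Then $c_1n\le|R|\le2c_1n$. Put $s=\lceil c_2n/\log n\rceil+|L|$. If the error of $M$ is below $c_2n/\log n$, then $R$ is $(W,s)$-exchangeable for some set $W$ of $2s$ points. By (7.1), the probability that $D$ has any such subfamily is at most
$$n^{2s}\,4^s\,n^{a_1s}\sum_{j\ge c_1n}2^{-j}.$$
This is $o(1)$ when $c_2$ is small enough, which proves (2). ∎

**8. PROOF OF THEOREM 1.** Take four points $w,x,y,z$ of a block. From its pairs form a multigraph $X$ by deleting $wx$ and $yz$ and doubling $wy$ and $xz$. Counted with multiplicity, $X$ has $\kappa$ pairs and all its degrees are $k-1$.

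For each pair $e$ of multiplicity $u\ge1$ in $X$, take $u+1$ blocks through $e$, giving each of them $k-2$ private points. Let $Q$ be the family of these blocks and $L$ the set of pairs which they cover. Then $Q$ covers $L$ once and $X$ in addition, so $L$ is divisible. But $L$ has no decomposition. A private point lies in only one block contained in $L$, so a decomposition would include all of $Q$, and $Q$ is not a packing.

Take $D$ from Lemma 5 with $\alpha=1$, and let $C=D\cup Q$. This covers $S$ once and $X$ in addition, so it has $b+1$ blocks. A smaller cover $M$ is a design. It cannot contain $D$, since $M-D$ would then be a decomposition of $L$. Hence it omits more than $2c_1n$ blocks of $D$. A cover with $b+u$ blocks has error $\kappa u$. Both assertions now follow from Lemma 5, with $c=\min(c_1,c_2/\kappa)$. ∎

**9.** A packing with $b-1$ blocks is always completed by a single block. Its $\kappa$ uncovered pairs form a graph whose nonzero degrees are at least $k-1$, so this graph lies on $k$ points. With one block fewer the situation changes.

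**THEOREM 2.** *For each $k\ge4$ there is a $c>0$ such that, for all large admissible $n$, some packing $D$ with $b-2$ blocks has the following properties.*

(1) *Every larger packing omits more than $cn$ blocks of $D$. Hence every improving tree for $D$ has more than $cn$ vertices.*

(2) *Every $cn$-chain of packings from $D$ to a larger packing contains a packing with at most $b-cn/\log n$ blocks.*

**PROOF.** Let $L$ be the complete bipartite graph $K_{k,k}$ less a perfect matching. It has $2\kappa$ pairs, is regular of degree $k-1$, and contains no block. Take $D$ from Lemma 5 with $\alpha=1$. By the remark above, any larger packing lies in a design $M$. This design does not contain $D$, since $L$ has no decomposition. So $M$, and with it the larger packing, omits more than $2c_1n$ blocks of $D$. A packing with $b-u$ blocks has error $\kappa u$, and the theorem follows as before. ∎

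**10.** The case in which $L$ is empty describes how far the optimal solutions lie from one another. Here "almost every" means all but a proportion $o(1)$ of the designs on $n$ labelled points, and error is measured with $\alpha=1$.

**THEOREM 3.** *For each $k\ge4$ there is a $c>0$ such that, as $n\to\infty$ through admissible values, almost every design $D$ has the following properties.*

(1) *The smallest trade in $D$ has more than $cn$ and at most $2(n-k)/(k-1)$ blocks. The upper bound holds for every design with $n>k$.*

(2) *Every $cn$-chain from $D$ to another design contains a family of error at least $cn/\log n$.*

**PROOF.** No other design contains $D$, so Lemma 5 gives (2) and the lower bound in (1). For the upper bound, interchange two points $x$ and $y$. This alters only the $2(n-k)/(k-1)$ blocks which contain exactly one of them. The resulting design differs from $D$, because an altered block shares $k-1$ points with its original. ∎

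In particular, for $k\ge4$ and large admissible $n$, the designs cannot be connected by a walk which, like that of Jacobson and Matthews, changes boundedly many blocks at a time and keeps the error bounded.

**11.** A family of distinct blocks is an *$\alpha$-cover* if every pair lies in at least $\alpha$ of them. It has at least $\alpha b$ blocks, with equality exactly when its error is $0$. For $k\ge5$, Lemma 5 with $L$ empty shows that equality is attained.

**THEOREM 4.** *For each $k\ge5$ and each fixed $\alpha\ge1$ there is a $c=c(k,\alpha)>0$ such that, for all large admissible $n$, some $\alpha$-cover $C$ with $\alpha b+1$ blocks has the following properties.*

(1) *Every smaller $\alpha$-cover omits more than $cn$ blocks of $C$.*

(2) *Every $cn$-chain of $\alpha$-covers from $C$ to a smaller one contains a member with at least $\alpha b+cn/\log n$ blocks.*

**PROOF.** Take $Q$ and $L$ from §8, and choose $D$ as in Lemma 5. With probability $1-O(n^{2-k})$ no block of $Q$ lies in $D$, so we may assume this along with the conclusions of the lemma. Then $C=D\cup Q$ is an $\alpha$-cover with $\alpha b+1$ blocks. A smaller $\alpha$-cover $M$ has error $0$. It does not contain $D$, since $M-D$ would be a decomposition of $L$. An $\alpha$-cover with $\alpha b+u$ blocks has error $\kappa u$, so Lemma 5 gives both assertions. ∎

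Thus for $k\ge5$ the self-intersecting trees of [6, Theorem 3] also need more than $cn$ vertices for some $\alpha$-covers of $S$.
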